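# The Value of Knowing the World in Online Selection: Tight Bounds in the Horizon and the Number of Worlds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-maker sees $n$ weighted requests, drawn i.i.d. from one of $k$ known distributions, and maximizes the total accepted weight under an arbitrary downward-closed constraint. We compare the Bayes-optimal policy with the best online policy that is told the true distribution, placing no limit on running time. For all $n,k\ge16$, the worst-case ratio between them is
$$\Theta\left(\frac{\ln N}{\ln\left(2+\ln N/\ln\ln k\right)}\right),\qquad N=\min\{n,k\}.$$
For $n\ge k$ it is $(1+o(1))\ln k/\ln\ln k$ as $k\to\infty$. Consequently, a prior improves the worst-case guarantee of samples alone by an unbounded factor exactly when $k=\exp(n^{o(1)})$.

## 1. INTRODUCTION

How much does an online algorithm lose because it must *learn* its environment, and how much of that loss can a *prior* recover? AmaniHamedani, Aouad, Işık and Saberi [1] introduced the *Mixture of Worlds* model to study such questions. The input is i.i.d. from a hidden distribution, chosen from $k$ candidates by a known prior. They examine ski rental, paging and optimal stopping, and find a different answer for each.

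In optimal stopping only a constant factor is at stake, since the secretary rule earns a $1/e$ fraction of the optimum without any prior. When many requests can be accepted, the stakes are higher. An early acceptance may commit the algorithm to a plan that pays off only in the wrong world.

We answer the question, in the worst case, for the whole class of selection problems with additive weights and downward-closed constraints. The benchmark is the one that [1] uses for paging: the optimal policy that knows the distribution. Since it is also online, its advantage is entirely the cost of learning. Let $\Gamma(n,k)$ be the largest possible ratio between this benchmark and the Bayes-optimal reward. We determine $\Gamma(n,k)$ up to absolute constants for all $n,k\ge16$. For fixed $\varepsilon\in(0,1)$, the formula gives the following regimes.

| Number of worlds | Order of $\Gamma(n,k)$ |
|---|---|
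| $k\le n$ | $\ln k/\ln\ln k$ |
| $n\le k\le\exp\exp((\ln n)^{1-\varepsilon})$ | $\ln n/\ln\ln n$ |
| $k=\exp(n^{1/x})$, where $2\le x\le\ln n/\ln\ln n$ | $\ln n/\ln x$ |
| $k\ge\exp(n^\varepsilon)$, or no prior | $\ln n$ |

The cost of learning thus grows until $k=n$, keeps the same order over a very long range, and then grows again. In the first regime we also find the leading constant, which is $1$.

This shape reflects a division of labor. The prior handles, at a constant-factor loss, all requests that are lighter than the heaviest observed one by a factor of $\ln k$. About $\ln\ln k$ weight scales remain. Samples handle these, at a cost that depends on how many scales must share the horizon. One family of hard instances shows that the resulting bounds are tight in every regime. All results are information-theoretic: the policies need not run in polynomial time.

## 2. THE MODEL: SELECTION IN A MIXTURE OF WORLDS

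A *selection problem* consists of a finite set $\mathcal X$ of requests, weights $w:\mathcal X\to[0,\infty)$, and a family of *feasible* multisets that is closed under taking sub-multisets. We assume that singletons are feasible, which loses nothing because a request that can never be accepted may be given weight zero. There is no bound on $|\mathcal X|$ or on the weights. We write $A+x$ for the multiset $A$ with $x$ added.

As in [1], there are known distributions $\mathcal P_1,\dots,\mathcal P_k$ on $\mathcal X$ and a known prior $\pi$. A hidden world $I\sim\pi$ is drawn, and then
$$X_1,\dots,X_n\overset{\text{i.i.d.}}{\sim}\mathcal P_I .$$
A policy accepts or rejects each request irrevocably on arrival, keeps the accepted multiset feasible, and earns its total weight.

Let $\mathbf{BAYES}$ be the largest expected reward of a policy, and let $\mathbf{OPT}^{\mathcal P}$ be the largest expected reward of an online policy that is told $I$. Define
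$$\Gamma(n,k)=\sup\ \mathbf{OPT}^{\mathcal P}/\mathbf{BAYES},$$
over all instances with horizon $n$, at most $k$ worlds, and positive value.

**Related Work:** For a single choice against the offline optimum, $1/e$ is the best ratio when the distribution is unknown [6]. With $k$ worlds, [1] obtained an exponentially small improvement and [2] an inverse-polynomial one. Fischer and Schewior [7] showed that the answer is $1/e+k^{-2/3+o(1)}$.

For the downward-closed secretary problem, Babaioff, Immorlica and Kleinberg [4] proved a lower bound of order $\ln n/\ln\ln n$. Rubinstein [9] gave an $O(\ln n)$ upper bound for binary weights, Rubinstein and Singla [10] extended it to general weights, and Zhang [12] proved a matching lower bound. The last row of our table is the counterpart of these results, and our contribution is the dependence on $k$. Those papers compare with the offline optimum, so their lower bounds do not by themselves measure learning: $\Gamma(n,1)=1$, however large the offline gap is.

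Awerbuch, Azar, Fiat and Leighton [3] showed how to commit to one of $k$ reward sources at a logarithmic loss, which makes $\ln k$ the natural first guess for $\Gamma$. Earlier ideas used in our proofs are credited where they appear.

### 2.1 Light Requests: Value of the Prior

Let $V_t^\theta(P)$ be the optimal online reward from $t$ draws of a known distribution $P$, when only weights at most $\theta$ may be accepted. For an integer $q\ge4$ and $n\ge q^2$, put
$$s=\lceil n/q\rceil,\qquad c_q=\frac{1+1/q}{1-2/q-2/q^2}.$$
Then $s/n\le1/q+1/q^2<1/3$ and $qs/(n-2s)\le c_q\le4$. Moreover, $c_q\to1$ as $q\to\infty$.

**PROPOSITION 1.** *Let $q\ge4$ and $n\ge q^2$, and let $\theta\ge0$ be any function of $X_1,\dots,X_s$. For every integer $m\ge2$,*
$$\mathbb E\,V_n^\theta(\mathcal P_I)\le 2qm\,\mathbf{BAYES}+c_q\,\frac{\ln k}{\ln m}\,\mathbb E\,\theta .$$

The policy draws a world from the posterior and follows its dynamic program. It feeds that program the real stream pooled with $m-1$ simulated streams, whose worlds are also drawn from the posterior. The real stream receives a $1/m$ share of the reward, while pooling reduces the damage from a wrong guess by a factor of $\ln m$.

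The symmetric use of simulated inputs is in the spirit of Correa and Cristi [5]. Charging the error of posterior sampling to mutual information follows Russo and Van Roy [11]. The factor $\ln m$ comes from the following lemma.

For a distribution $\rho$ over worlds, write $\bar P=\sum_i\rho_i\mathcal P_i$ and $D(\rho)=\sum_i\rho_i\,\mathrm{KL}(\mathcal P_i\|\bar P)$.

**LEMMA 1.** *If $J_0,\dots,J_m$ are i.i.d. from $\rho$ and $m\ge2$, then*
$$\mathbb E\sum_x\Big(\mathcal P_{J_0}(x)-\sum_{j=1}^m\mathcal P_{J_j}(x)\Big)_+\le\frac{D(\rho)}{\ln m}.$$

*Proof.* We first show that every probability vector $p=(p_0,\dots,p_m)$, with entropy $H(p)$, satisfies
$$\ln m\sum_j(2p_j-1)_+\le\ln(m+1)-H(p).\tag{1}$$
This is clear if no entry exceeds $1/2$. Otherwise let $1-\delta$ be the largest entry. Bound $H(p)$ by the cross-entropy against the vector that gives this entry $m/(m+1)$ and each other entry $1/(m(m+1))$. The result is $H(p)\le\ln(m+1)-(1-2\delta)\ln m$, which is (1).

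Fix $x$, and let $z_j=\mathcal P_{J_j}(x)$ and $z=\sum_{j=0}^mz_j$. Applying (1) to $p_j=z_j/z$ and multiplying by $z$ gives
$$\ln m\sum_j\Big(z_j-\sum_{l\ne j}z_l\Big)_+\le\sum_jz_j\ln z_j-z\ln\frac z{m+1},$$
which also holds when $z=0$. By Jensen's inequality, $\mathbb E[z\ln\frac z{m+1}]\ge(m+1)\bar P(x)\ln\bar P(x)$. Take expectations, divide by $m+1$, and sum over $x$. ∎

*Proof of Proposition 1.* **Shortening the horizon.** Let $P/2$ denote a draw from $P$ that is replaced, with probability $1/2$, by a worthless blank. We claim that
$$V_n^\theta(P)\le2q\,V_s^\theta(P/2).\tag{2}$$
Split the $n$ rounds into $q$ blocks of length at most $s$, and toss an independent fair coin in each round. In some block, the optimal policy earns at least $V_n^\theta(P)/(2q)$ in expectation from the heads rounds. A policy facing $s$ draws of $P/2$ can simulate it, using its non-blank requests for those rounds and private draws from $P$ for all others. It keeps the real requests that the simulation accepts, which is feasible by downward closure. This proves (2).

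**Pooling.** Fix $\theta$ and distributions $Q_0,\dots,Q_m$. Let $W_t(A)$ be the optimal additional reward in rounds $t,\dots,s$ under $Q_0/2$, with weight cap $\theta$, once $A$ has been accepted. Thus $W_{s+1}=0$. Define
$$\varphi(x)=\big(w(x)+W_{t+1}(A+x)-W_{t+1}(A)\big)_+$$
if $A+x$ is feasible and $w(x)\le\theta$, and $\varphi(x)=0$ otherwise. Downward closure gives $W_{t+1}(A+x)\le W_{t+1}(A)$, so $0\le\varphi\le\theta$. Bellman's equation reads $W_t(A)=W_{t+1}(A)+\frac12\mathbb E_{Q_0}\varphi$.

In each round, the *pooled process* receives independent requests $x^j\sim Q_j$ for $j=1,\dots,m$. It picks one with the largest $\varphi$, breaking ties uniformly, and adds it to $A$ if that value is positive. The collected weight plus $W$ then changes by
$$\max_j\varphi(x^j)-\tfrac12\mathbb E_{Q_0}\varphi .$$
Let $\Delta=\sum_x(Q_0(x)-\sum_{j\ge1}Q_j(x))_+$. For $C\subseteq\mathcal X$ and $a=\sum_{j\ge1}Q_j(C)$,
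$$\Pr(\text{some }x^j\in C)\ge1-e^{-a}\ge\tfrac12\min\{a,1\}\ge\tfrac12\big(Q_0(C)-\Delta\big).$$
Take $C=\{\varphi>u\}$ and integrate over $u\in[0,\theta]$. The expected change per round is at least $-\theta\Delta/2$. Hence the pooled process collects at least $V_s^\theta(Q_0/2)-s\theta\Delta/2$ in expectation.

**The policy.** Choose $t$ uniformly from $\{s,\dots,n-s\}$, reject the first $t$ requests, and let $\rho_t$ be the posterior. Draw $J_0,J_2,\dots,J_m$ independently from $\rho_t$. Run the pooled process with $Q_j=\mathcal P_{J_j}$, taking the next $s$ real requests as stream $1$ and simulating the other streams. Accept the real requests that it adds to $A$.

Given the history, $J_1:=I$ is another independent draw from $\rho_t$. The $m$ streams are therefore exchangeable, and the real one receives a $1/m$ share in expectation. Lemma 1 gives
$$m\,\mathbf{BAYES}\ge\mathbb E\,V_s^\theta(\mathcal P_I/2)-\frac{s\,\mathbb E[\theta D(\rho_t)]}{2\ln m}.$$
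Now $D(\rho_t)$ is the mutual information between $I$ and $X_{t+1}$ given the observed history. By the chain rule,
$$\sum_{t=s}^{n-s}\mathbb E[D(\rho_t)\mid X_1,\dots,X_s]\le\ln k .$$
For the random $t$, it follows that $\mathbb E[\theta D(\rho_t)]\le\mathbb E\theta\cdot\ln k/(n-2s)$. Multiply the bound on $m\,\mathbf{BAYES}$ by $2q$ and apply (2). ∎

### 2.2 Few Weight Scales: Value of Online Samples

Fix $\theta>0$ and an integer $L\ge1$. Call a request *medium* if its weight lies in $(2^{-L}\theta,\theta]$.

**PROPOSITION 2.** *Let $Z$ be the largest weight of a feasible multiset of medium requests among $s$ i.i.d. draws from $P$. There is a policy that does not know $P$, reads $2s$ draws, and has expected reward $R$ satisfying, for every $\gamma\ge1$,*
$$\mathbb EZ\le8G\,(R+\theta),\qquad\text{where}\quad G=1+\frac{4\gamma L+\ln2s}{\ln(e\gamma)} .$$

As in [9, 10], the policy accepts requests that can be completed using the sample, and pays a logarithmic price for overfitting on each acceptance. It treats heavier scales first, following the big-decisions-first principle of [10].

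The denominator $\ln(e\gamma)$ comes from a deletion step. The policy sets aside a sample point and waits for a replacement. If none arrives, it deletes the point. A deleted point typically lies in a small set that was defined without it, and a sample-compression argument in the style of [8] limits how often this can happen.

*Proof.* **Profiles.** A request has *class* $c\in[L]$ if its weight lies in $(2^{-c}\theta,2^{1-c}\theta]$. For an integer $r\ge1$, an *$r$-bundle of class $c$* consists of $r2^c$ requests of class $c$. It weighs at most $2r\theta$.

Reject the first $s$ draws $Y_1,\dots,Y_s$. Find the largest $r$ for which the sample contains $L$ disjoint $r$-bundles with feasible union, and let $c_1\le\dots\le c_L$ be their classes. Call $(r;c_1,\dots,c_L)$ the *profile*. If there is no such $r$, set $r=0$ and accept nothing. There are at most $s4^L$ profiles, including this empty one. Here and below, unspecified choices follow a fixed deterministic rule.

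Cutting an optimal solution of the sample into $(r+1)$-bundles gives fewer than $L$ full bundles and at most $L$ incomplete ones. Hence
$$Z\le4L(r+1)\theta.\tag{3}$$

**The policy.** There are $L$ phases. Phase $\ell$ has class $c=c_\ell$ and bundle size $b=r2^c$, and consists of $b/2$ rounds. Each of these rounds reads a window of $T=\lceil s/(Lb)\rceil$ fresh requests. The bundle sizes sum to at most $s$, so all windows together contain at most $s/2+s/2=s$ requests.

The policy maintains the accepted multiset $A$, a set $K\subseteq[s]$ of sample indices, and a vector $d$ of class counts. A *$(K,d)$-completion* of $A$ is a set $S\subseteq K$ such that $(Y_i)_{i\in S}$ are medium requests with class counts $d$ and are feasible together with $A$. Initially $A=\varnothing$, $K=[s]$, and $d$ counts the requests in the $L$ bundles, so a completion exists. A round of class $c$ proceeds as follows.

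1. Take a $(K,d)$-completion of $A$, and choose uniformly an index $i$ of class $c$ in it. There are at least $b/2$ choices.
2. Decrease $d_c$ by one. Let $C$ be the set of class-$c$ requests $x$ for which $A+x$ has a $(K\setminus\{i\},d)$-completion. Note that $Y_i\in C$.
3. Accept the first request of the window that lies in $C$, and call the round a *success*. If there is none, delete $i$ from $K$ and call the round a *failure*.

A completion still exists after a success by the definition of $C$, and after a failure by downward closure. In particular, $A$ remains feasible.

**Compression.** Fix $c\in[L]$ and consider only the rounds of class at most $c$, which form an initial segment. Let $\alpha_c$ and $\beta_c$ count their successes and failures. Write $b_j,T_j,C_j$ for the quantities in round $j$, and let $p_j=P(C_j)$. We claim that
$$\mathbb E\sum_{j\text{ fails}}\ln\frac{b_j}{4sp_j}\le\ln(2s)\,\mathbb E\alpha_c+\ln(s4^L).\tag{4}$$

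A *transcript* $\tau$ lists a profile and one entry for each of these rounds. The entry is either a success, with a position in the window, or a failure, with an index $i_j\in[s]$. The indices $i_j$ must be distinct. The weights
$$Q(\tau)=\frac1{s4^L}\prod_{j\text{ succeeds}}\frac1{2T_j}\prod_{j\text{ fails}}\frac1{2s}$$
sum to at most $1$.

A fixed $\tau$ can be replayed on any $2s$ draws, whether or not the policy would produce it: put the indicated fresh requests into $A$ and delete the indicated indices from $K$. Step 2 then defines a set $C_j^\tau$ for each failed round. Let
$$\xi_\tau=\prod_{j\text{ fails}}\frac{\mathbf 1\{Y_{i_j}\in C_j^\tau\}}{P(C_j^\tau)},$$
where a factor with denominator zero is read as zero.

The set $C_j^\tau$ does not depend on $Y_{i_j}$ or on any point deleted earlier. So the first deleted point occurs only in the numerator of the first factor, and integrating it out turns that factor into a number at most $1$. Discard this factor and continue in the order of deletion. We obtain $\mathbb E\xi_\tau\le1$.

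Given all $2s$ draws, Step 1 shows that the policy produces $\tau$ with probability at most $\prod_{j\text{ fails}}2/b_j$. The realized transcript $\tau^*$ therefore satisfies
$$\mathbb E\Big[Q(\tau^*)\,\xi_{\tau^*}\prod_{j\text{ fails}}\frac{b_j}2\Big]\le\sum_\tau Q(\tau)\,\mathbb E\xi_\tau\le1 .$$
Almost surely $\xi_{\tau^*}=\prod_{j\text{ fails}}1/p_j$. Jensen's inequality and $T_j\le s$ now give (4).

**Counting failures.** We have $b_j/s\ge1/(LT_j)$, and $\ln(1/z)\ge\ln(e\gamma)-\gamma z$ for all $z>0$. Thus
$$\ln\frac{b_j}{4sp_j}\ge\ln(e\gamma)-4\gamma L\,p_jT_j .$$
Given everything that precedes its window, round $j$ fails with probability $(1-p_j)^{T_j}$. Also $pT(1-p)^T\le1-(1-p)^T$, since the left side is at most the probability of exactly one hit in $T$ trials. Hence $\mathbb E\sum_{j\text{ fails}}p_jT_j\le\mathbb E\alpha_c$. Substituting into (4) gives
$$\ln(e\gamma)\,\mathbb E\beta_c\le(4\gamma L+\ln2s)(\mathbb E\alpha_c+1),$$
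and therefore
$$\mathbb E[\alpha_c+\beta_c]\le G\,(\mathbb E\alpha_c+1).\tag{5}$$

**Summing over classes.** Let $u_c=2^{-c}\theta$ for $c\le L$, and let $u_{L+1}=0$. Multiply (5) by $u_c-u_{c+1}$ and sum over $c$. On the left, every round of class $c$ receives weight $u_c$, so every phase contributes $r\theta/2$. On the right, every success receives at most the weight of its accepted request. Thus $\mathbb E[Lr\theta/2]\le G(R+\theta/2)$. Since $\gamma\ge\ln(e\gamma)$, we have $4L\le G$. Now (3) gives $\mathbb EZ\le8GR+5G\theta$. ∎

## 3. ONLINE SELECTION: VALUE OF BEING BAYESIAN

Together, the two propositions are optimal in every regime.

**THEOREM 1.** *For all $n,k\ge16$, with $N=\min\{n,k\}$ and absolute implied constants,*
$$\Gamma(n,k)=\Theta\left(\frac{\ln N}{\ln\left(2+\ln N/\ln\ln k\right)}\right).$$

**THEOREM 2.** *As $k\to\infty$, we have $\Gamma(n,k)\le(1+o(1))\ln k/\ln\ln k$ uniformly in $n$, and $\Gamma(n,k)\ge(1-o(1))\ln k/\ln\ln k$ uniformly in $n\ge k$.*

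The following corollary identifies which part of the prior matters, and when it matters.

**COROLLARY 1.** *(a) For every selection problem and list of $k$ worlds, one randomized policy earns, in every listed world, at least a $1/\Gamma(n,k)$ fraction of that world's optimal online reward.*

*(b) For policies with no information about the distribution, the best factor that can be guaranteed against the informed online optimum, over all selection problems, is $\Theta(\ln n)$. As $n\to\infty$ with $k\ge16$, we have $\Gamma(n,k)=o(\ln n)$ if and only if $\ln k=n^{o(1)}$.*

### 3.1 Upper Bounds: Combining the Prior and the Samples

Let $q\ge4$, $n\ge q^2$ and $s=\lceil n/q\rceil$. Set
$$\theta=\max_{t\le s}w(X_t),\qquad\mu=\mathbb E\max_{t\le s+1}w(X_t).$$
The *record rule* accepts the first request after time $s$ that outweighs all earlier ones, with ties broken by independent random labels. It stops at $t>s$ with probability $s/(t(t-1))$. This event depends only on relative ranks, so it is independent of $\max_{i\le t}w(X_i)$. The rule therefore earns at least $(1-s/n)\mu$, and
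$$\mathbb E\theta\le\mu\le\frac{\mathbf{BAYES}}{1-1/q-1/q^2}.\tag{6}$$

To bound $\mathbf{OPT}^{\mathcal P}$, run the informed policy on a second sequence from $\mathcal P_I$, independent of the first given $I$. By exchangeability, requests heavier than $\theta$ contribute at most
$$n\,\mathbb E\big[w(X_{s+1})\mathbf 1\{w(X_{s+1})>\theta\}\big]\le\frac{n\mu}{s+1}\le q\mu.\tag{7}$$
The other requests contribute at most $\mathbb EV_n^\theta(\mathcal P_I)$. Proposition 1 gives
$$\mathbf{OPT}^{\mathcal P}\le2qm\,\mathbf{BAYES}+\Big(q+c_q\frac{\ln k}{\ln m}\Big)\mu.\tag{8}$$

*Upper bound in Theorem 2.* For large $k$, take $q=\lceil\ln\ln k\rceil$ and $m=\lceil\ln k/(\ln\ln k)^3\rceil$. Then $qm=o(\ln k/\ln\ln k)$ and $\ln m=(1-o(1))\ln\ln k$. So (6) and (8) give the claim for $n\ge q^2$. For $n<q^2$, use $\mathbf{OPT}^{\mathcal P}\le n\,\mathbb Ew(X_1)\le q^2\,\mathbf{BAYES}$. ∎

*Upper bound in Theorem 1.* Take $q=4$. With $m=\lceil\sqrt{\ln k}\rceil$, (6) and (8) give $\Gamma=O(\ln k/\ln\ln k)$. This settles the case $k\le n$.

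For $k>n$, let $L=\lceil\log_2\min\{n,\ln k\}\rceil$. Split the informed policy's reward into three parts.

- **Weights above $\theta$.** These contribute $O(\mathbf{BAYES})$ by (6) and (7).
- **Weights at most $2^{-L}\theta$.** If $\ln k\ge n$, these contribute at most $n2^{-L}\mathbb E\theta\le\mathbb E\theta$. Otherwise, Proposition 1 with $m=2$ and cap $2^{-L}\theta\le\theta/\ln k$ bounds them by $16\,\mathbf{BAYES}+6\,\mathbb E\theta$. Both bounds are $O(\mathbf{BAYES})$.
- **Medium weights.** Condition on $I$ and on $\theta>0$. Splitting the second sequence into four blocks of length at most $s$ bounds this part by $4\,\mathbb EZ$. Since $3s\le n$, the policy of Proposition 2 can be run on $X_{s+1},\dots,X_{3s}$. After averaging, the contribution is at most $32G(\mathbf{BAYES}+\mathbb E\theta)=O(G)\,\mathbf{BAYES}$.

Let $x=\ln n/\ln\ln k$ and $\gamma=\max\{1,\ln n/L\}$. Since $L\le2\ln n$, we have $\gamma L\le2\ln n$. Since $L\le e\ln\ln k$, we have $e\gamma\ge\max\{e,x\}\ge\sqrt{2+x}$. Hence $G=O(\ln n/\ln(2+x))$, as required. ∎

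### 3.2 Lower Bound: Keys Hidden in a Tree

**PROPOSITION 3.** *Let $1\le L\le g$ be integers with*
$$60\,g\ln(2+g/L)\le\min\{\ln n,\ 2^{-L}\ln k\}.$$
*Then $\Gamma(n,k)\ge g/8$.*

Each node of a tree hides a key among many decoys, in a planted version of the disjoint-groups instance of [4]. Accepting a light request fixes a key and thereby blocks heavier requests. Such a conflict between scales also drives the hard instances of [10]. Our additional task is to let the informed policy avoid the conflict, while the data reveal almost nothing about a world with a short description. Random linear equations achieve both.

*Proof.* **The problem.** Take a complete binary tree with node set $U$ and depths $0,\dots,L-1$. Let
$$M=2^{16g}\lceil1+16g/L\rceil^{8g}.$$
A *key* is a pair $(\sigma,\nu)\in\mathbb F_2^{16g}\times[M]$, and we call $\nu$ its *name*. A world assigns a key $(\sigma_u,\nu_u)$ to every node $u$. The prior is uniform.

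A request at node $u$ has weight $2^{-\mathrm{depth}(u)}$ and specifies:

- a key $(\sigma,\nu)$;
- a leaf $z$ in the subtree of $u$;
- a vector $a\in\mathbb F_2^{16g}$;
- a bit $y_v$ for each node $v\ne u$ on the path from $u$ to $z$.

The request *asserts* that $(\sigma_u,\nu_u)=(\sigma,\nu)$, and that $\langle a,\sigma_v\rangle=y_v$ for each such $v$. A multiset is feasible if it has at most $g$ requests at each node and some assignment of keys satisfies all its assertions. There is also a blank request of weight zero, which asserts nothing. Every feasible multiset weighs at most $gL$.

**The distributions.** Let $n_0=|U|\,2^{16g}LM$ and $\lambda=g\ln(2+g/L)$. Direct calculation gives $\ln(2^{16g}M)\le55\lambda$ and $\ln n_0\le60\lambda$. By hypothesis, $n_0\le n$ and there are at most $k$ worlds.

A draw is blank with probability $1-n_0/n$. Otherwise $u$, $\sigma$, $a$, and a leaf $z$ in the subtree of $u$ are chosen uniformly. If $\sigma=\sigma_u$, then with probability $g/(LM)$ the request is *planted*, meaning that $\nu=\nu_u$ and each $y_v=\langle a,\sigma_v\rangle$. In all other cases $\nu$ and the bits are independent and uniform.

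In expectation, each *cell* $(u,\sigma)$ receives $LM$ requests, and each node receives $g$ planted requests. Let $P_*$ be the distribution obtained by never planting. It does not depend on the world.

**The informed policy.** Accept the requests whose assertions are true, up to $g$ per node. The number $B$ of planted requests at a node is binomial with mean $g$, so
$$\mathbb E\min\{B,g\}=g-\tfrac12\mathbb E|B-g|\ge g-\tfrac12\sqrt g\ge g/2.$$
The node weights on each level sum to $1$. Hence $\mathbf{OPT}^{\mathcal P}\ge gL/2$.

**No policy earns more than $3L$ under $P_*$.** Call a node *committed* once a request at it has been accepted, which fixes its key. The first acceptances at all nodes earn at most $L$ in total.

A later request at a committed node $u$ must repeat the fixed key. It must also have the right bit at every committed node strictly below $u$ on its path. Let $f(u,z)$ be the number of such nodes. A draw carries a given node and key with probability $L/n$, and a uniform leaf lies in the subtree of $u$ with probability $2^{-\mathrm{depth}(u)}$. So in each round, the expected reward at already committed nodes is at most
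$$\frac Ln\ \mathbb E_z\sum_{\substack{u\text{ committed, on the}\\ \text{path from the root to }z}}2^{-f(u,z)}\le\frac{2L}n,$$
where $z$ is a uniform leaf. The inequality holds because $f(u,z)$ takes the values $0,1,2,\dots$ at most once each. Summing over rounds gives the claim.

**The mixture is close to $P_*^n$.** We remove the influence of the nodes one at a time, children before parents. For a node $v$, we first stop planting at $v$. We then replace the bits $y_v$ in planted requests at its ancestors by uniform bits. Once all nodes have been processed, the sequence has law $P_*^n$.

Let $\eta=2^{-8g}$. By Chernoff's bound, a binomial variable of mean at most $g$ exceeds $8g$ with probability at most $\eta$.

*First step.* The descendants of $v$ have already been processed. So a planted request at $v$ differs from the other requests in cell $(v,\sigma_v)$ only through its name. Condition on all key components other than $\nu_v$, and on the whole sequence other than the names in this cell. Let the cell contain $h$ requests, and condition also on the number $p$ of them that are planted. Except with probability $2\eta$, we have $p\le8g$ and $h\ge LM/2$.

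If $p=0$, nothing changes. Otherwise the planted positions form a uniform $p$-subset $S$ of the cell, and $\nu_v$ is uniform. The likelihood ratio of the names against independent uniform names is
$$\Lambda=\mathbb E_S\big[M^{p-1}\mathbf 1\{\text{the names agree on }S\}\big].$$
Let $S'$ be an independent copy of $S$. Under uniform names, $\mathbb E\Lambda^2=\mathbb EM^{(|S\cap S'|-1)_+}$. Therefore
$$\mathbb E\Lambda^2-1\le\frac{\mathbb EM^{|S\cap S'|}}M\le\frac{(1+Mp/h)^p}M\le\frac{(1+16g/L)^{8g}}M\le\eta^2 .$$
For the second inequality, expand $M^{|S\cap S'|}=\sum_{F\subseteq S\cap S'}(M-1)^{|F|}$ and use $\Pr(F\subseteq S')\le(p/h)^{|F|}$. By Cauchy–Schwarz, the first step changes the law by at most $3\eta$ in total variation.

*Second step.* Now $\sigma_v$ affects only the bits $y_v$ of planted requests at proper ancestors of $v$ whose paths pass through $v$. The number of these requests is binomial with mean at most $g\sum_{j\ge1}2^{-j}=g$. Except with probability $2\eta$, there are at most $8g$ of them and their vectors $a\in\mathbb F_2^{16g}$ are linearly independent. In that case, given the rest of the sequence, the bits $\langle a,\sigma_v\rangle$ are already independent and uniform. This step costs at most $2\eta$.

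The total variation distance between the mixture and $P_*^n$ is thus at most $5\cdot2^L\eta\le1/g$. Since rewards are at most $gL$, we obtain $\mathbf{BAYES}\le3L+L=4L$. The ratio is at least $g/8$. ∎

*Lower bound in Theorem 1.* Let $\Phi$ denote the expression inside $\Theta(\cdot)$. Since $\Gamma\ge1$, we may assume that $\Phi$, and hence $N$, exceeds a large absolute constant.

Suppose first that $\ln k\le(\ln n)^2$. Then $\ln\ln k\le2\ln\ln N$, so $\Phi=O(\ln N/\ln\ln N)$. Take $L=1$ and $g=\lfloor\ln N/(120\ln\ln N)\rfloor$. Then $60g\ln(2+g)\le\frac12\ln N$, and Proposition 3 gives $\Gamma=\Omega(\Phi)$.

Suppose next that $\ln k>(\ln n)^2$, so that $N=n$. Let $x=\ln n/\ln\ln k$, and take
$$g=\lfloor\Phi/120\rfloor,\qquad L=\min\big\{g,\lfloor\tfrac12\log_2\ln k\rfloor\big\}.$$
Then $2^{-L}\ln k\ge\sqrt{\ln k}\ge\ln n$. Also $g\le\frac12\ln n$ and $\lfloor\frac12\log_2\ln k\rfloor\ge\frac12\ln\ln k$, so $g/L\le\max\{1,x\}$. Therefore
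$$60g\ln(2+g/L)\le120g\ln(2+x)\le\ln n,$$
and Proposition 3 again gives $\Gamma=\Omega(\Phi)$. ∎

### 3.3 The Leading Constant and the Role of the Prior

*Lower bound in Theorem 2.* We use the constraint of [4]: there are $k$ types of unit weight, and all accepted non-blank requests must have the same type. Fix $\varepsilon\in(0,1/4)$ and put $r=(1-2\varepsilon)\ln k/\ln\ln k$.

In world $i$, type $i$ has probability $r/n$, every other type has probability $\varepsilon/n$, and the remaining mass is blank. This is well defined for large $k$ and all $n\ge k$. The prior is uniform. Clearly $\mathbf{OPT}^{\mathcal P}\ge r$.

Let $\hat I$ be the first type that a policy accepts, if any. The policy's expected reward is at most $1+\varepsilon+r\Pr(\hat I=I)$. Let $Q$ be the average of the $k$ distributions, and let $B_i$ count the requests of type $i$. The likelihood ratio of $\mathcal P_i^n$ against $Q^n$ is at most $(r/\varepsilon)^{B_i}$, and $r/\varepsilon\le\ln k$ for large $k$. Hence
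$$\Pr(\hat I=I)\le\Pr\big(B_I>(1+\varepsilon)r\big)+\frac{(\ln k)^{(1+\varepsilon)r}}k\sum_i\Pr\nolimits_{Q^n}(\hat I=i)\le e^{-\varepsilon^2r/3}+k^{-\varepsilon}.$$
This is $o(1/r)$, so $\mathbf{BAYES}\le1+\varepsilon+o(1)$. Letting $\varepsilon\to0$ completes the proof. ∎

*Proof of Corollary 1.* For (a), consider the finite zero-sum game in which one player picks a deterministic policy and the other picks a world. The payoff is $\Gamma(n,k)$ times the policy's expected reward in that world, minus that world's optimal online reward. Against every prior, some policy has nonnegative expected payoff. By the minimax theorem, a randomized policy has nonnegative payoff in every world.

For (b), the three-part argument of Section 3.1 with $L=\lceil\log_2n\rceil$ and $\gamma=1$ uses only the record rule and Proposition 2. Neither consults the prior, so choosing between them by a fair coin loses a factor $O(\ln n)$ under every distribution. Conversely, a guarantee that holds under every distribution also holds under every prior. The factor is therefore at least $\sup_k\Gamma(n,k)=\Omega(\ln n)$.

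Finally, if $k\le n$ then Theorem 1 gives $\Gamma=O(\ln n/\ln\ln n)$. If $k>n$, it gives $\Gamma=o(\ln n)$ exactly when $\ln n/\ln\ln k\to\infty$, that is, when $\ln k=n^{o(1)}$. ∎

### 3.4 Future Work

The leading constant remains open for $k>n$. It would also be interesting to know whether the formula of Theorem 1 persists for subadditive objectives, and which families of constraints admit efficient versions of these policies. The pooled policy freezes the posterior and ignores later learning, so it is myopic in the sense suggested in [1]. Whether continued updating gives better guarantees on structured constraints, such as matroids or matchings, is a natural next question.
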